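# Random Walk on Simplicial Complexes: Exact Weisfeiler–Leman Dimension and Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou, Wang and Zhang showed that random walk on edges gives a structure encoding, EdgeRWSE, that separates some graphs which 2-FWL cannot separate. We determine the exact level of the FWL hierarchy needed to reproduce this encoding, for every walk length and every order of simplices. First, the return probabilities of the first $T$ steps on $k$-simplices have FWL dimension exactly $\min(k+\lceil T/2\rceil,\,2k+2)$. In particular, full EdgeRWSE has dimension 4 from five steps on. Second, we give exact formulas for walks through lower adjacency and for encodings that keep whole rows of the transition matrix. Third, we determine the number of refinement rounds up to an additive constant. For the return probabilities, $\ell$-FWL needs $T/2+O(1)$ rounds when $2k+2\le \ell\le 3k+1$, and $(k+1)\log_2T+O(1)$ rounds when $\ell\ge 3k+2$. The same two thresholds hold for the moments of the Hodge $k$-Laplacian.

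## 1 Introduction

A structure encoding (SE) is computed once from a graph and passed to a graph neural network as an additional feature. A standard example is RWSE [3], which lists the return probabilities of a random walk at each node. Zhou, Wang and Zhang [1] moved the walk from nodes to edges and higher simplices. Their main expressivity result [1, Theorem 5.1] has two parts. Full EdgeRWSE separates a pair of graphs that the 2-dimensional folklore Weisfeiler–Leman test (2-FWL) does not. Two simplified versions, which ignore triangles, are stated to be bounded by 2-FWL.

This result does not say how far beyond 2-FWL the full encoding goes, how its power depends on the number of steps, or what happens on higher simplices. It also leaves open how many layers a higher-order network needs in order to replace the encoding. Direct multiplication of matrices indexed by $k$-simplices involves three simplices at a time, and so gives an upper bound of $(3k+2)$-FWL.

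We answer these questions with matching upper and lower bounds. We first treat edges, where the full encoding has dimension 4. The simplified encodings have dimension 2 or 3, depending on what is read from the transition matrix. We then give the exact dimension for every order and every walk length $T\ge2$. Finally, we show that $3k+2$ is a second threshold: it is exactly the dimension at which the number of rounds drops from linear to logarithmic in $T$. The paper is theoretical, and all proofs are in Appendix A.

## 2 Related work

**Expressivity of walk and spectral encodings.** Node-level RWSE is bounded by 2-FWL [1, 4], as are node-level spectral invariant networks [5]. Gai et al. [6] describe the latter by homomorphism counts, and Flora et al. [7] study the effect of truncating such encodings. At edge level, Cioabă et al. [8] test which strongly regular graphs are separated by the spectrum of the up-Laplacian. Stam et al. [9] compare lifted encodings with scalar spectral filters. Yang [10] bounds 2-FWL on line graphs by 5-FWL, and notes that it separates the line graphs of the rook's and Shrikhande graphs. Černý [11] characterizes a different invariant, the numbers of colored simplicial walks. We know of no earlier determination of the dimension of full EdgeRWSE or its higher-order versions, or of the rounds they require.

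**Tools from the Weisfeiler–Leman literature.** Our upper bounds move one vertex of a simplex at a time. This idea comes from the proofs that $2j$-dimensional WL determines the spectrum of the $j$-th symmetric power of a graph [12, 13]. Simulating walks on nodes in logarithmically many rounds appears in [14]. Our lower bounds use the graphs of Cai, Fürer and Immerman [15], in the form studied by Roberson [17], whose linear-system argument we adapt to weighted walks. Their analysis through cops and robber follows [18, 19]. Long, narrow base graphs were used for round lower bounds by Fürer [20].

## 3 Preliminary

**Graphs and simplices.** Graphs are finite, simple and undirected, and $k\ge1$ throughout. A $k$-simplex is a clique with $k+1$ vertices, and $S_k$ is the set of $k$-simplices. A *facet* of a simplex has one vertex fewer, and a *cofacet* has one vertex more. We write $\deg\sigma$ for the number of cofacets of $\sigma$. With signed incidence matrices $\mathbf B_k$, the Hodge Laplacian is $\mathbf L_k=\mathbf B_k^\top\mathbf B_k+\mathbf B_{k+1}\mathbf B_{k+1}^\top$.

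**Random walks.** Each walk on $S_k$ that we study has the form

$$P(\sigma,\tau)=\lambda(\sigma)\,[\sigma=\tau]+\sum_\mu a(\sigma,\mu,\tau), \tag{1}$$

where $\mu$ runs over the common facets and common cofacets of $\sigma$ and $\tau$. The correction $\lambda(\sigma)$, which may be negative, makes each row sum to 1. Put $w(\tau)=\max(1,\deg\tau)$, and for $\rho\in S_{k-1}$ put $W(\rho)=\sum_{\tau\in S_k,\,\tau\supset\rho}w(\tau)$. The weights $a$ and the *width* $d$ of each walk are as follows. A fraction with zero denominator is read as 0.

| Walk | $\mu$ a facet | $\mu$ a cofacet | $d$ |
|---|---|---|---|
| full | $\frac{w(\tau)}{2(k+1)W(\mu)}$ | $\frac1{2(k+2)\deg\sigma}$ | $k+1$ |
| up | $0$ | $\frac1{(k+1)\deg\sigma}$ | $k+1$ |
| directed down | $\frac1{(k+1)(\deg\mu-1)}$ | $0$ | $k$ |
| undirected down | $1\big/\sum_{\rho\text{ facet of }\sigma}(\deg\rho-1)$ | $0$ | $k$ |

For $k=1$, the full walk is the walk of Schaub et al. [2] with the two orientations of each edge merged, as in [1]. The other three are the 1-up walk and the two 1-down walks of [1]. No normalization is fixed in [1] for $k\ge2$, and we use the direct extensions above.

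**Encodings.** Let $p_T(\sigma,\tau)=(P^t(\sigma,\tau))_{t=0}^T$. The *return encoding* of $\sigma$ is $p_T(\sigma,\sigma)$. The *row encoding* of $\sigma$ is the multiset $\{\!\{p_T(\sigma,\tau):\tau\in S_k\}\!\}$. It contains the return encoding, since $P^0$ marks the diagonal. The encoding of a graph is the multiset of the encodings of its $k$-simplices.

**Dimension and rounds.** The test $\ell$-FWL refines colors of $\ell$-tuples, and 1-FWL is color refinement. The *FWL dimension* of a graph invariant is the least $\ell\ge1$ such that graphs not distinguished by $\ell$-FWL always have the same value. We say that $\ell$-FWL *needs $r$ rounds* for the invariant if $r$ is the least number for which this already holds after $r$ rounds.

We use the bijective $m$-pebble game. In each round Spoiler picks up one of $m$ pebble pairs, and Duplicator chooses a bijection $f:V(G)\to V(H)$. Spoiler then places the pair on some $(x,f(x))$. Duplicator survives as long as she can choose a bijection and the pebbles define a partial isomorphism. We write $\equiv^m_r$ if she can survive $r$ rounds, and $\equiv^m$ if she can survive any number. The standard correspondence [15, 16] is

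$$G\equiv^{\ell+1}_{r+\ell}H\ \Longrightarrow\ r\text{ rounds of }\ell\text{-FWL do not distinguish }G,H\ \Longrightarrow\ G\equiv^{\ell+1}_rH. \tag{2}$$

Constants in $O(1)$ depend only on $k$ and on $\ell$ or $m$.

## 4 Random walk on 1-simplices

The results of this section are the case $k=1$ of those in Section 5.

**Dimension of EdgeRWSE.** We first locate each version of the encoding in the hierarchy.

**Theorem 4.1.** *The FWL dimension of $T$-step EdgeRWSE is given exactly by the following table.*

| | $T=2$ | $T=3,4$ | $T\ge5$ |
|---|---|---|---|
| full, return | 2 | 3 | 4 |
| full, row | 3 | 4 | 4 |
| either 1-down walk, return | 1 | 2 | 2 |
| either 1-down walk, row | 3 | 3 | 3 |

Full EdgeRWSE therefore goes beyond 3-FWL and never beyond 4-FWL. The pair that defeats 3-FWL has 40 vertices. It comes from a family whose 16-vertex member is the rook's and Shrikhande pair used in [1].

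The last two lines make the second part of [1, Theorem 5.1] precise. The 2-FWL bound holds for return probabilities. The general definition in [1] also allows other entries of the powers of $P$, and the bound fails once whole rows are kept.

**Depth of EdgeRWSE.** A test of the smallest possible dimension can reproduce the encoding only slowly.

**Theorem 4.2.** *For the $T$-step return encoding of the full edge walk, 4-FWL needs $T/2+O(1)$ rounds. For every fixed $\ell\ge5$, $\ell$-FWL needs $2\log_2T+O(1)$ rounds.*

The linear regime has no counterpart on nodes, where 2-FWL can already square a matrix in one round.

## 5 Random walk on higher-order simplices

### 5.1 Dimension of higher-order RWSE

**Theorem 5.1.** *For all $k\ge1$ and $T\ge2$, the FWL dimensions of the $T$-step encodings on $k$-simplices are exactly as follows.*

| | return | row |
|---|---|---|
| full or up | $\min(k+\lceil T/2\rceil,\ 2k+2)$ | $\min(k+T,\ 2k+2)$ |
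| either down walk | $\min(k-1+\lceil T/2\rceil,\ 2k)$ | $\min(k+T,\ 2k+1)$ |

The upper bounds hold because a step changes only one vertex, and a walk that returns within $T$ steps has at most $T/2$ steps in which to move away. For the lower bounds, we slide a window once around a cycle. This closed walk checks every constraint of a parity system that the lower-dimensional test cannot refute.

Adding an isolated node changes none of these encodings. Each is therefore strictly weaker than the test of its dimension, and incomparable with every lower test. Theorem 5.1 also shows that long full walks on $(k+1)$-simplices separate graphs that all the encodings of order at most $k$ together do not. This proves the strict gain from raising the order that is asserted in [1, Section 6.1].

The upper bounds persist when a network is run on the encodings.

**Corollary 5.2.** *Consider a network on $k$-simplices whose layers update the state $h(\sigma)$ from $h(\sigma)$ and $\{\!\{(h(\tau),p_T(\sigma,\tau)):\tau\in S_k\}\!\}$, starting from constant states and ending with a multiset readout. It is bounded by $(2k+2)$-FWL, and by $(2k+1)$-FWL for the down walks. A message-passing network on the graph with EdgeRWSE as edge features is bounded by the dimension in Theorem 4.1.*

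### 5.2 Depth of higher-order RWSE

Let $\ell_0$ be the value in Theorem 5.1 for large $T$. Thus $\ell_0=2d$, except that $\ell_0=2k+1$ for the row encoding of a down walk.

**Theorem 5.3.** *Fix one of the four walks, one of the two encodings, and $\ell\ge\ell_0$.*

1. *If $\ell\le3d-2$, then $\ell$-FWL needs $T/2+O(1)$ rounds for the return encoding and $T+O(1)$ rounds for the row encoding.*
2. *If $\ell\ge3d-1$, then $\ell$-FWL needs $d\log_2T+O(1)$ rounds for either encoding.*

For the full walk, raising the dimension from $2k+2$ to $3k+1$ saves only a constant number of rounds. One more dimension gives an exponential saving, and further dimensions again save only a constant.

### 5.3 Hodge Laplacian spectra

It is shown in [1, Theorem 5.3] that the spectrum of $\mathbf L_1$ is incomparable with 1-FWL and 2-FWL. Our graphs extend this to 3-FWL, and no further extension is possible.

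**Theorem 5.4.** *The spectrum of $\mathbf L_k$ has FWL dimension exactly $2k+2$. For the moments $(\operatorname{tr}\mathbf L_k^t)_{t=0}^T$, $\ell$-FWL needs $T/2+O(1)$ rounds if $2k+2\le\ell\le3k+1$, and $(k+1)\log_2T+O(1)$ rounds if $\ell\ge3k+2$.*

## 6 Conclusions

We have determined the FWL dimension of random walk encodings on $k$-simplices exactly, and their depth up to an additive constant. A long walk of width $d$ has two thresholds. Dimension $2d$ is needed to compute its return probabilities at all, and dimension $3d-1$ is needed to compute them in sublinear depth. These are worst-case statements about exact values. We do not address finite precision, or the inter-order walks of [1].

## A Theoretical analysis and proof

### A.1 Upper bounds

Let $f$ be a function of a graph and a list of cliques. Call $f$ *$(m,r)$-definable* if the following holds. Whenever two positions are $\equiv^m_r$-equivalent, $f$ has the same value on a list of cliques made of pebbled vertices as on the corresponding list in the other graph. Nothing is required of lists with more than $m$ vertices in total. We say *$m$-definable* if this holds for some $r$.

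Any function of $(m,r)$-definable functions of the listed cliques and their faces is again $(m,r)$-definable. By (2), an $(\ell+1,r)$-definable function of the empty list is determined by $r$ rounds of $\ell$-FWL.

**Lemma A.1.** *Let $f(\bar\sigma,\mu)$ be $(m,r)$-definable, and let $X$ be the union of the cliques in $\bar\sigma$. Consider the cliques $\mu$ of a given size with $|\mu\setminus X|\le p$ and $|X\cup\mu|\le m$. The multiset of their values $f(\bar\sigma,\mu)$ is an $(m,r+p)$-definable function of $\bar\sigma$. So is $\sum_\mu f(\bar\sigma,\mu)$, if all other terms vanish.*

*Proof.* Keep one pebble on each vertex of $X$ and free the others. Let $i\le\min(p,m-|X|)$. Duplicator's strategy for placing $i$ free pebbles gives a bijection $V(G)^i\to V(H)^i$ under which the extended positions are $\equiv^m_r$-equivalent. Once $\mu\cap X$ is fixed, each clique $\mu$ with $i$ vertices outside $X$ arises from exactly $i!$ tuples. Hence the multisets agree. ∎

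A *step of width $d$* is a matrix $Q$ indexed by the $d$-vertex cliques, defined for every graph, that vanishes when $|\sigma\cup\tau|>d+1$ and is $(d+1,c)$-definable for a constant $c$. It is then $(m,c)$-definable for all $m\ge d+1$.

**Lemma A.2.** *Let $\Pi$ be a product of $s$ steps of width $d$ with a common constant $c$, and let $m\ge d+1$. Then $\Pi(\sigma,\tau)=0$ when $|\tau\setminus\sigma|>s$. Moreover:*

1. *If $m\ge\min(d+s,2d+1)$, then $\Pi$ is $(m,s+c)$-definable.*
2. *If $m\ge3d$ and $s\ge1$, then $\Pi$ is $(m,d\lceil\log_2s\rceil+c)$-definable.*

*Proof.* Each step changes at most one vertex, which gives the vanishing.

For 1, use induction and write $\Pi(\sigma,\tau)=\sum_\mu\Pi'(\sigma,\mu)Q(\mu,\tau)$, where $Q$ is the last step. A nonzero term has $|\mu\setminus\tau|\le1$ and

$$|\sigma\cup\mu\cup\tau|\le|\sigma\cup\mu|+1\le\min(d+s-1,\,2d)+1\le m.$$

Lemma A.1 applies with $p=1$.

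For 2, split the product into halves of lengths $\lceil s/2\rceil$ and $\lfloor s/2\rfloor$. Three cliques have at most $3d$ vertices, so Lemma A.1 applies with $p=d$. Induction finishes the proof. ∎

**Lemma A.3.** *Let $T\ge2$.*

1. *The return encoding is $(m,T/2+O(1))$-definable if $m\ge\min(d+\lceil T/2\rceil,2d+1)$.*
2. *The row encoding is $(m,T+O(1))$-definable if $m\ge\min(k+1+T,2k+3)$. For down walks, $m\ge\min(k+1+T,2k+2)$ suffices.*
3. *If in addition $m\ge3d$, both bounds on the rounds improve to $d\log_2T+O(1)$.*
4. *For down walks, $p_T(\sigma,\tau)$ is $m$-definable if $m\ge\min(k+T-1,2k+1)$.*

*Statements 1–3 hold both for the encoding of a simplex and for that of the graph.*

*Proof.* **Full and up walks.** By Lemma A.1, the degrees of $k$-simplices and the weights $w$, $W$ and $\lambda$ are $(k+2,O(1))$-definable. So $P$ is a step of width $d=k+1$. For 1, apply Lemmas A.1 and A.2 to

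$$P^t(\sigma,\sigma)=\sum_\tau P^{\lceil t/2\rceil}(\sigma,\tau)\,P^{\lfloor t/2\rfloor}(\tau,\sigma),\qquad t\le T.$$

Its nonzero terms have $|\sigma\cup\tau|\le\min(d+\lfloor t/2\rfloor,2d)\le m$.

For 2, Lemma A.2 shows that $p_T$ is $(m,T+O(1))$-definable. A nonzero vector $p_T(\sigma,\tau)$ has $|\sigma\cup\tau|\le\min(k+1+T,2k+2)\le m$, so Lemma A.1 gives the multiset of nonzero vectors in a row. The number of zero vectors then follows from $|S_k|$, which is $(k+1,k+1)$-definable.

**Down walks.** Here $a(\sigma,\rho,\tau)$ does not depend on $\tau$. Thus $P=\Lambda+UJ$, where $\Lambda$ is diagonal, $U(\sigma,\rho)$ is supported on the facets $\rho$ of $\sigma$, and $J(\rho,\tau)=[\rho\subset\tau]$. The entries of $\Lambda$ and $U$ are functions of the degrees of the facets of $\sigma$, so they are $(k+1,1)$-definable. Hence each matrix $Q_i=J\Lambda^iU$ is a step of width $k$, with a constant independent of $i$.

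Expanding $P^t$ gives $\Lambda^t$ plus a fixed sum of terms

$$\Lambda^{i_0}\,U\,Q_{i_1}\cdots Q_{i_s}\,J\,\Lambda^{i_{s+1}},\qquad s\le t-1.$$

The $(\sigma,\tau)$ entry of such a term is a weighted sum of entries $(Q_{i_1}\cdots Q_{i_s})(\rho,\rho')$, over facets $\rho\subset\sigma$ and $\rho'\subset\tau$. These facets need no further pebbles. Lemma A.2 gives 4, with $T+O(1)$ rounds, and 2 follows as before.

For 1, take $\tau=\sigma$ and split the product of the $Q_i$ into halves at a clique $\mu$. Since $\lfloor s/2\rfloor\le\lceil T/2\rceil-1$, a nonzero term has

$$|\sigma\cup\mu|\le k+1+\min(\lfloor s/2\rfloor,k)\le\min(k+\lceil T/2\rceil,\,2k+1)\le m.$$

Lemma A.2 makes both halves $(m,T/2+O(1))$-definable, and Lemma A.1 gives 1.

For all four walks, 3 follows by using part 2 of Lemma A.2 in place of part 1. Passing to the multiset over $\sigma$ costs $k+1$ more rounds. ∎

Lemma A.3 with $m=\ell+1$ proves all upper bounds in Theorems 5.1 and 5.3.

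*Proof of Corollary 5.2.* Take $m=2k+3$, or $m=2k+2$ for down walks. The proof above shows that $p_T$ is $m$-definable for every $T$. Any two $k$-simplices have at most $m$ vertices together. By Lemma A.1 and induction, every layer and the readout are $m$-definable. For the second claim, the edge features are $m$-definable with the $m$ of Lemma A.3, and message passing only takes multisets over the second endpoint of an edge. ∎

### A.2 Parity graphs

Let $F$ be a connected graph, and let $E(v)$ be the set of edges at $v$. For $b\in\mathbb F_2^{V(F)}$, the graph $G(F,b)$ has the vertices

$$(v,x),\qquad v\in V(F),\quad x\in\mathbb F_2^{E(v)},\quad \sum_{e\in E(v)}x_e=b_v.$$

Two vertices $(u,x)$ and $(v,y)$ are adjacent if $uv\in E(F)$ and $x_{uv}=y_{uv}$. We say that $(v,x)$ lies *over* $v$. Every clique projects injectively onto a clique of $F$.

For $z\in\mathbb F_2^{E(F)}$, put $(\partial z)_v=\sum_{e\in E(v)}z_e$. The shift $(v,x)\mapsto(v,x+z|_{E(v)})$ is an isomorphism from $G(F,b)$ to $G(F,b+\partial z)$.

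Fix a vertex $v_0$, and put $G^0=G(F,0)$ and $G^1=G(F,\mathbf 1_{v_0})$. Shifting along a path shows that the choice of $v_0$ does not matter. We use two elementary facts.

- **(F1)** Suppose a clique lies over $A$, the set $A\cup\{v\}$ is a larger clique of $F$, and $v$ has $f\ge1$ neighbors outside $A$. Then the clique has exactly $2^{f-1}$ extensions by a vertex over $v$. Indeed, the coordinates toward $A$ are forced, and the other $f$ satisfy one equation.
- **(F2)** In $G^1$ one cannot choose one vertex over each $v$ so that the choices are adjacent along every edge of $F$. Adding all the parity equations would give $0=1$. In $G^0$ the zero vectors are such a choice.

Consider the following game with $m$ cops on $F$. The cops start off the graph, and the robber starts at a vertex of his choice. In each round one cop is taken off the graph, if it is on it, and a target $v$ is announced. The robber runs along a path, possibly trivial, that avoids the other cops and ends at a vertex different from $v$. The cop then lands on $v$. The next lemma is standard, and we include its proof.

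**Lemma A.4.** *If the robber can survive $r$ rounds against $m$ cops, then $G^0\equiv^m_rG^1$. In particular, $G^0\equiv^mG^1$ if $F$ has minimum degree at least $m$.*

*Proof.* Place the cops on the projections of the pebbles, and let $q$ be the robber's position. Duplicator maintains $z$ with $\partial z=\mathbf 1_{v_0}+\mathbf 1_q$ such that each pebbled pair is related by the shift $z$. This shift is an isomorphism between the parts of $G^0$ and $G^1$ that are not over $q$, so the pebbles form a partial isomorphism. Initially $z$ is a path from $v_0$ to $q$.

Suppose a pebble pair is picked up. For each $v$, let $z_v$ be $z$ plus the path along which the robber would answer the target $v$. That path does not end at $v$, so the shift $z_v$ maps the vertices of $G^0$ over $v$ bijectively to those of $G^1$ over $v$. Duplicator plays the union of these bijections. If Spoiler chooses a vertex over $v$, she replaces $z$ by $z_v$. The path avoids the other cops, so the other pebbled pairs remain related by the shift.

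For the last claim, the robber moves only when his own vertex is announced. At least one of his neighbors is then free of the other $m-1$ cops. ∎

Let $C_n^d$ be the graph on $\mathbb Z_n$ in which vertices at cyclic distance at most $d$ are adjacent. We always assume $n\ge3d+1$. Then every clique lies in a window $\{s,\dots,s+d\}$, and the edge $\{s,s+d\}$ lies in exactly one window.

**Lemma A.5.** *Let $F=C_n^d$.*

1. *If $m\le3d-1$ and $r<(n-m)/2$, then $G^0\equiv^m_rG^1$.*
2. *For every $m$, if $r\le d\log_2\frac n{2d}$, then $G^0\equiv^m_rG^1$.*

*Proof.* By Lemma A.4 it suffices to give strategies for the robber.

1. Deleting at most $3d-1$ vertices leaves at most two components. Indeed, an edge jumps over any run of fewer than $d$ deleted vertices, and there are at most two longer maximal runs.

We claim that after $i$ rounds the robber can be in a cop-free component with at least $(n-m)/2-i$ vertices. This holds for $i=0$. Let $Y$ be the set occupied by the remaining cops after one is lifted, and let $v$ be the target. If $F-Y$ is connected, the robber runs to a largest component of $F-Y-v$, which has at least $(n-m)/2$ vertices. Otherwise, let $K$ be his component of $F-Y$. It contains his previous component. Deleting $v$ cannot split $K$, since this would leave three components. So he stays in $K-v$ and loses at most one vertex.

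2. Call a vertex *marked* if a cop has ever landed on it. The robber maintains an interval $I\subseteq\{1,\dots,n\}$ containing no $d$ consecutive marked vertices, and stands on an unmarked vertex of $I$. The unmarked vertices of $I$ induce a connected graph. If $I$ has $L$ vertices, of which $c$ are marked, put

$$\Phi=d\log_2(L+d)-c.$$

Initially $I=\{1,\dots,n\}$ and $\Phi>d\log_2n$.

If marking the target $v$ does not create $d$ consecutive marked vertices in $I$, keep $I$. Then $\Phi$ drops by at most 1. Otherwise, delete from $I$ a run of exactly $d$ marked vertices containing $v$. The two remaining intervals avoid $v$, so neither contains $d$ consecutive marked vertices. Each has at most $c+1-d$ marked vertices, and their lengths satisfy $(L_1+d)+(L_2+d)=L+d$. Keep the longer one. Its potential is at least

$$d\log_2(L+d)-d-(c+1-d)=\Phi-1.$$

Thus $\Phi\ge d\log_2(2d)$ throughout the first $r$ rounds. This forces $L\ge d$, so the new interval contains an unmarked vertex. The robber reaches it through the previously unmarked vertices of the old interval. ∎

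### A.3 Walks separate the parity graphs

Fix one of the four walks, of width $d$. We use two families of base graphs. Each has vertex set $R\sqcup\mathbb Z_n$, with $|R|=d-j$.

- **(K)** $F=K_{d+1+j}$, where $1\le j\le d$ and $n=2j+1$.
- **(C)** $F=C_n^d$, where $j=d$ and $R=\emptyset$.

Define cliques of sizes $d+1$ and $d$ by

$$D_s=R\cup\{s,\dots,s+j\},\qquad A_s=R\cup\{s+1,\dots,s+j\}.$$

The *sweep* is the cyclic sequence $D_1\supset A_1\subset D_2\supset A_2\subset\dots\subset D_n\supset A_n\subset D_1$.

More generally, let $\omega$ be a cyclic sequence of cliques of $F$ in which, of any two consecutive terms, one is a facet of the other. A *lift* of $\omega$ is a sequence of cliques over its terms with the same inclusions. Let $N_i(\omega)$ be the number of lifts in $G^i$.

**Lemma A.6.** *For every $\omega$ we have $N_0(\omega)\ge1$ and $N_1(\omega)\in\{0,N_0(\omega)\}$. For the sweep, $N_1=0$.*

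*Proof.* Introduce an unknown vector in $\mathbb F_2^{E(v)}$ for each occurrence of a vertex $v$ in a term of $\omega$. Lifts are the solutions of a linear system, which expresses parity, adjacency within each term, and agreement between consecutive terms. The system is homogeneous for $G^0$ and has the same coefficient matrix for $G^1$. This proves the first claim.

In the sweep, the terms containing a given vertex of $F$ are cyclically consecutive. A lift therefore uses exactly one vertex over each vertex of $F$. In both families, every edge of $F$ lies in some $D_s$. By (F2), there is no lift in $G^1$. ∎

**Lemma A.7.** *For $F$ in family (K) or (C), the graphs $G^0$ and $G^1$ have different return encodings if $T\ge n$, and different row encodings if $2T\ge n$.*

*Proof.* In both families, every vertex of a clique of $F$ with at most $d+1$ vertices has a neighbor outside that clique. By (F1), the weights $a$ and $\lambda$ in (1) depend only on the projections of their arguments. They are the same in $G^0$ and $G^1$, and are invariant under automorphisms of $F$.

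Moreover, $\lambda$ is constant. For the full and up walks, every $k$-simplex has a cofacet, so $\lambda=0$ and $\lambda=-1/(k+1)$ respectively. For the down walks, the automorphisms of $F$ act transitively on its cliques of size $k+1=d+1$.

Put $Z=P-\lambda I$. Expand $\operatorname{tr}Z^n$ using (1), and group the terms by their projections. On $G^i$ this gives

$$\operatorname{tr}Z^n=\sum_\omega\operatorname{wt}(\omega)\,N_i(\omega),\qquad \operatorname{wt}(\omega)\ge0, \tag{3}$$

where the weights do not depend on $i$.

The sweep has positive weight in either direction. For the full and up walks, its states are the $A_s$, joined by the cofacets $D_s$. For the down walks, its states are the $D_s$, joined by the facets $A_s$. In the latter case, a clique over $A_s$ has degree at least 2, since it extends over both $D_s$ and $D_{s+1}$.

By Lemma A.6, (3) is strictly larger on $G^0$ than on $G^1$. The return encoding determines $\operatorname{tr}P^t$ for $0\le t\le T$, and hence $\operatorname{tr}Z^n$ when $T\ge n$. This proves the first claim.

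For the second, write $n=s+s'$ with $s,s'\le T$. The row encoding determines $\sum_{\sigma,\tau}P^t(\sigma,\tau)P^{t'}(\sigma,\tau)$ for all $0\le t,t'\le T$. It therefore determines $\sum_{\sigma,\tau}Z^s(\sigma,\tau)Z^{s'}(\sigma,\tau)$. This sum has an expansion of the form (3), with the weights of the last $s'$ steps read backward. It too is strictly larger on $G^0$. ∎

### A.4 Proof of Theorem 5.1

Only the lower bounds remain. By Lemma A.4, the pair over $K_N$ satisfies $G^0\equiv^{N-1}G^1$. Any invariant that separates this pair has dimension at least $N-1$.

**Return encodings, $T\ge3$.** Use family (K) with $j=\min(\lceil T/2\rceil-1,d)$, so that $n=2j+1\le T$. Lemma A.7 gives dimension at least

$$d+j=\min(d-1+\lceil T/2\rceil,\,2d).$$

**Return encodings, $T=2$.** Use $F=K_{d+1}$. For the down walks, $G^0$ has a $k$-simplex and $G^1$ has none, by (F2).

For the full and up walks, every $k$-simplex of $G^1$ has degree 0. Every $k$-simplex of $G^0$ has degree 1: the coordinates of the missing vertex are forced, and its parity equation is the sum of the others. So $w\equiv1$ in both graphs, and by (F1) the facet terms contribute equally to $P(\sigma,\sigma)$. The remaining contribution is $\frac1{2(k+2)}$ against $\frac12$ for the full walk, and $0$ against $1$ for the up walk. In all cases the dimension is at least $d$.

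**Row encodings of the full and up walks.** Use family (K) with $j=\min(T-1,d)$, so that $n\le2T$. Lemma A.7 gives dimension at least $d+j=\min(k+T,2k+2)$.

**Row encodings of the down walks.** A longer encoding determines a shorter one, so we may assume $2\le T\le k+1$. Take $F=K_N$ with $N=k+1+T$. By (F1), every transition between distinct $k$-simplices sharing a facet has the same probability $\beta>0$, in both graphs. We count the pairs $(\sigma,\tau)$ with

$$p_T(\sigma,\tau)=\big(0,\dots,0,\ \beta^T(T!)^2\big). \tag{4}$$

This count is determined by the row encoding. We split the pairs by the size of their union.

- If $|\sigma\cup\tau|>N$, the vector is zero.
- The pairs with $|\sigma\cup\tau|\le N-1$ contribute equally in the two graphs. This follows from Lemma A.1, because $p_T$ is $(N-1)$-definable by part 4 of Lemma A.3.
- If $|\sigma\cup\tau|=N$, then $|\tau\setminus\sigma|=T$, and no walk of fewer than $T$ steps joins them. A walk of $T$ steps is given by an order of removing $\sigma\setminus\tau$ and an order of inserting $\tau\setminus\sigma$. So (4) holds exactly when all $(T!)^2$ choices pass only through cliques. Since $T\ge2$, any $u\in\sigma\setminus\tau$ and $v\in\tau\setminus\sigma$ lie together in an intermediate set for some choice. Thus (4) holds exactly when $\sigma\cup\tau$ is a clique.

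By (F2), $G^0$ has a clique of size $N$ and $G^1$ does not. The counts differ, and the dimension is at least $N-1=k+T$. ∎

### A.5 Proof of Theorem 5.3

Again only the lower bounds remain, and we may assume $T\ge3d+1$. Use family (C), with $n=T$ for the return encoding and $n=2T$ for the row encoding. By Lemma A.7, the encoding separates $G^0$ from $G^1$.

Put $m=\ell+1$. If $\ell\le3d-2$, part 1 of Lemma A.5 and (2) show that $\ell$-FWL needs at least $n/2-O(1)$ rounds. For every $\ell$, part 2 shows that it needs at least $d\log_2n-O(1)$ rounds. These match Lemma A.3. ∎

### A.6 Proof of Theorem 5.4

Put $d=k+1$.

**Upper bounds.** Regard the entries of $\mathbf L_k$ as functions of oriented cliques. Its diagonal entries are $k+1+\deg\sigma$. An off-diagonal entry vanishes unless $|\sigma\cup\tau|=k+2$, and is then determined by the orientations and by the subgraph induced on $\sigma\cup\tau$. So $\mathbf L_k$ is a step of width $d$.

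In a matrix product or a trace, each summand is independent of the orientation of the clique being summed over. Lemmas A.1 and A.2 therefore apply without change. The argument for return encodings in Lemma A.3 gives the stated upper bounds on the rounds, and shows that every moment is $(2k+3)$-definable. The moments determine the spectrum.

**Lower bounds.** Take $F=C_n^d$. It has minimum degree $2d$, so $G^0\equiv^{2k+2}G^1$. We show that $\operatorname{tr}\mathbf L_k^n$ differs on the two graphs. Since $\mathbf B_k\mathbf B_{k+1}=0$,

$$\operatorname{tr}\mathbf L_k^n=\operatorname{tr}(\mathbf B_k\mathbf B_k^\top)^n+\operatorname{tr}(\mathbf B_{k+1}\mathbf B_{k+1}^\top)^n.$$

The matrix $\mathbf B_k\mathbf B_k^\top$ is a step of width $k$. So the first term is $(2k+1)$-definable, and has the same value on both graphs.

Orient each clique of $G^i$ as its projection is oriented. The second term is then $\sum_\omega\varepsilon(\omega)N_i(\omega)$. Here $\omega$ runs over the cyclic sequences of $n$ windows joined by common facets, and $\varepsilon(\omega)=\pm1$ is the product of the incidence signs.

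Suppose $\omega$ omits a window $D_s$. Then no term contains the edge $e=\{s,s+d\}$. Move $v_0$ to $s$ by a shift. Choosing the indicator vector of $e$ over $s$, and zero vectors elsewhere, gives a lift in $G^1$. By Lemma A.6, $N_1(\omega)=N_0(\omega)$.

Otherwise, $\omega$ uses each window exactly once. Distinct windows share a facet only if they are neighbors, so $\omega$ is the sweep, up to starting point and direction. All these sequences have the same sign, being products of the same incidence signs. Each has $N_0\ge1$ and $N_1=0$.

Hence the two traces differ, and the spectrum has dimension at least $2k+2$. Taking $n=T$ and applying Lemma A.5 gives the lower bounds on the rounds. ∎
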